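# AN EXPONENTIAL LOWER BOUND FOR BEST RESPONSE METHODS IN QUASICONCAVE-QUASICONVEX GAMES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We consider zero sum games on the Euclidean unit ball of $\mathbb R^d$ whose payoff is quasiconcave-quasiconvex and 1-Lipschitz in each variable. For small $\varepsilon$ and large $d$, every randomized method that sees the game only through best responses needs, in the worst case, $\exp(c\min\{1/\varepsilon,d^{1/4}\})$ of them to find an $\varepsilon$-saddle point. This holds even for smooth payoffs with unique best responses. Conversely, $\exp(O(\varepsilon^{-2}\log(1/\varepsilon)))$ best responses suffice in every dimension. With the modified best responses of Barron, Goebel, and Jensen, for a fixed convolution parameter, the number drops to a polynomial in $d$ and $1/\varepsilon$.

2020 *Mathematics Subject Classification.* Primary 91A26, 49J35; Secondary 68Q17, 90C47, 26B25.

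*Key words and phrases.* Best response, quasiconcave, quasiconvex, saddle point, query complexity.

## 1. INTRODUCTION

Barron, Goebel, and Jensen [3] ask whether best responses lead to a saddle point when the payoff $U(x,y)$ is only quasiconcave in $x$ and quasiconvex in $y$. They start from the system

$$\dot\xi\in BR_1(\eta)-\xi,\qquad \dot\eta\in BR_2(\xi)-\eta,$$

where $BR_1(y)=\arg\max_xU(x,y)$ and $BR_2(x)=\arg\min_yU(x,y)$. For concave-convex $U$, Hofbauer and Sorin [15] had proved that the gap

$$V(x,y)=\max_{\xi}U(\xi,y)-\min_{\eta}U(x,\eta)$$

tends to zero along every trajectory. In the larger class, Example 2 of [3] has a periodic trajectory. The remedy in [3] is to change the responses. The maximizer responds to a Moreau convolution $U_k^-$ of the convex envelope of $U$ in $y$, and the minimizer responds to its concave counterpart $U_k^+$. When the modified response sets are convex, the almost cluster points of the new dynamics are saddle points of $U$.

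The periodic trajectory in [3] exploits ties between best responses, and it concerns one particular system. One might therefore hope to do without the envelopes, at least for smooth payoffs with unique best responses, by using other step sizes, memory, or random perturbations. We show that no such scheme can be efficient.

Let both players choose from the Euclidean unit ball of $\mathbb R^d$, and let $U$ be quasiconcave-quasiconvex and 1-Lipschitz in each variable. A method may ask for best responses at arbitrary points, randomize, and compute without limit, but it receives no payoff values or gradients. Let $Q(d,\varepsilon)$ be the worst case number of best responses needed to find, with probability $2/3$, a point where $V\le\varepsilon$. For small $\varepsilon$ and large $d$ we prove

$$\exp\big(c\min\{1/\varepsilon,\,d^{1/4}\}\big)\ \le\ Q(d,\varepsilon)\ \le\ \exp\big(C\varepsilon^{-2}\log(1/\varepsilon)\big),$$

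with absolute constants $c,C>0$. The lower bound, Theorem 3.5, is the main result. Its games are symmetric, $C^\infty$, and strictly quasiconcave-quasiconvex, so they have no ties. The upper bound, Theorem 4.3, shows that the worst case over all dimensions is $\exp(\varepsilon^{-\Theta(1)})$. In contrast, Theorem 5.3 shows that $O(\sqrt d\,\varepsilon^{-6})$ of the modified responses of [3] suffice for fixed $k$. In high dimension the envelopes thus give an exponential saving.

The lower bound hides an exponentially long chain of points, along which a best response moves forward. The difficulty is that an exact answer also carries information about where the response switches from one point of the chain to another. This can reveal parts of the chain that the method has not yet reached. We permit such leaks, but arrange that none of them crosses an index whose digits in base 16 are all 0 or 1 and whose last digit is 0. There are exponentially many such indices. Section 2 turns a response map of this kind into a game, and Section 3 constructs the map.

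Several negative results are related to ours. Slow convergence of fictitious play in matrix games [1] and attracting cycles of best response dynamics in nonzero sum concave games [12] concern particular procedures. Exponential query bounds are known for Brouwer fixed points [14] and for stationary points of nonconvex-nonconcave problems [7], where no minimax theorem applies.

Three papers use oracles closer to ours. Hazan and Koren [13] use a hidden improving path to show that $N\times N$ games with best response oracles take time $\sqrt N$, up to logarithms. That bound is polynomial in the dimension of the strategy simplex. Bei, Chen, and Zhang [4] prove an exponential bound for linear programming when the oracle names an arbitrary violated constraint, although their problem becomes polynomial, for nondegenerate inputs, when it names a most violated one. Assos et al. [2] compute mixed equilibria of infinite games from best responses together with payoff values. We know of no earlier superpolynomial lower bound for randomized best response methods in quasiconcave-quasiconvex games.

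## 2. PAYOFFS WITH PRESCRIBED BEST RESPONSES

Let $B$ be the closed Euclidean unit ball of $\mathbb R^d$. Denote by $\mathcal Q_d$ the class of functions $U:B\times B\to\mathbb R$ that are quasiconcave in $x$, quasiconvex in $y$, and 1-Lipschitz in each variable. Put

$$A(y)=\max_{x\in B}U(x,y),\qquad D(x)=\min_{y\in B}U(x,y),\qquad V(x,y)=A(y)-D(x).$$

The functions $A$ and $-D$ are quasiconvex and 1-Lipschitz. Sion's theorem [21] says that $\min A=\max D$, and we call this number $v$. An *$\varepsilon$-saddle point* is a point where $V\le\varepsilon$.

**Definition 2.1.** A *best response method* has access to Borel selections $b_1$ of $BR_1$ and $b_2$ of $BR_2$. A *query* evaluates one of them at a point of $B$. Each query, and the output in $B\times B$, is a Borel function of a random seed and the earlier answers. We write $Q(d,\varepsilon)$ for the least number of queries with which some method outputs an $\varepsilon$-saddle point with probability at least $2/3$, for every $U\in\mathcal Q_d$ and all such selections.

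The fictitious play process of [3, Remark 4.1] is one example.

Our first lemma shows that a smooth map which advances along a nested family of convex sets is, away from the last set, the best response map of a game. We call a function *strictly quasiconcave* if at each interior point of a nondegenerate segment it exceeds the smaller of its values at the endpoints.

**Lemma 2.2.** *Let $0<\rho\le1$, and let $B\supset C_0\supset\dots\supset C_{N-1}=\{u\}$ be compact convex sets. Let $f:\mathbb R^d\to C_0$ be a $C^\infty$ map such that*

$$\operatorname{dist}(y,C_k)\le\rho\ \Longrightarrow\ f(y)\in C_{k+1},\qquad y\in B,\ \ 0\le k\le N-2.\tag{2.1}$$

*Then there is a $C^\infty$ function $U\in\mathcal Q_d$, strictly quasiconcave in $x$ and satisfying $U(x,y)=-U(y,x)$, such that for every $y\in B$ with $|y-u|>\rho$,*

$$BR_1(y)=BR_2(y)=\{f(y)\}\quad\text{and}\quad A(y)=-D(y)>\rho/8 .$$

*Proof.* We define $U(x,y)$ as the root $s$ of an equation that is convex in $x$ and concave in $y$.

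*Step 1: a convex function that prefers $f(y)$ to $y$.* Put $r=\rho/4$, $\theta=r/8$, $\gamma=r\theta^N/6$, and

$$h_0(s,x)=\sum_{k=0}^{N-1}\theta^k\big(\operatorname{dist}(x,C_k)+s-2r\big)_+ .$$

Let $y\in B$ with $|y-u|>\rho$, and let $k$ be the least index with $\operatorname{dist}(y,C_k)>\rho$. Then $f(y)\in C_k$: this is automatic for $k=0$ and follows from (2.1) otherwise. Hence

$$h_0(r,f(y))\le2\sum_{j>k}\theta^j\le\tfrac12r\theta^k,\qquad h_0(-r,y)\ge r\theta^k .$$

These two values differ by at least $3\gamma$.

The function $h_0$ is nonnegative and convex in $x$, and $h_0(s+|e|,x+e)\ge h_0(s,x)$ for every vector $e$. A mollification $h$ of $h_0$ inherits these properties, and so $h_s\ge|\nabla_xh|$. Set

$$H(s,x)=h(s,x)+\kappa\big(s+\tfrac12|x|^2\big).$$

Take the mollification radius and $\kappa>0$ so small that $|H-h_0|\le\gamma$ on $[-r,r]\times B$. On $\mathbb R\times B$ we then have

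$$H\ge\kappa s,\qquad H_s\ge\max\{\kappa,|\nabla_xH|\},\qquad\nabla_x^2H\succeq\kappa I .$$

Moreover,

$$H(r,f(y))\le H(-r,y)-\gamma\qquad\text{if }y\in B,\ |y-u|>\rho.\tag{2.2}$$

*Step 2: a flat bottom.* Let $c(s)=\Lambda(s-3r/4)$. Choose $\Lambda\ge\kappa$ so large that $c(s)\le\kappa s-\gamma$ for all $s\le r/2$, and $\Lambda r/4>|H|$ on $[-r,r]\times B$. Let $\mu$ be a smooth convex function with $\mu(t)=t_+$ for $|t|\ge\gamma$. Thus $\mu\ge0$ and $0\le\mu'\le1$. Define

$$P(s,x)=c(s)+\mu\big(H(s,x)-c(s)\big).$$

This function is convex in $x$ and equals $H$ for $s\le r/2$. It satisfies $P\ge c$, with equality where $H\le c-\gamma$. From $P_s=\mu'H_s+(1-\mu')\Lambda$ and $\nabla_xP=\mu'\nabla_xH$ we get

$$P_s\ge\max\{\kappa,|\nabla_xP|\}\quad\text{on }\mathbb R\times B.\tag{2.3}$$

*Step 3: the payoff.* Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[r/2,\infty)$. Choose $\delta>0$ so that the gradient and Hessian of $(x,y)\mapsto\delta|x-f(y)|^2$ have norm at most $\kappa/2$ on $B\times B$. Put

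$$\Phi(s,x,y)=P(s,x)-P(-s,y)+\delta\chi(s)|x-f(y)|^2-\delta\chi(-s)|y-f(x)|^2 .$$

By (2.3),

$$\Phi_s\ge P_s(s,x)+P_s(-s,y)\ge\max\{2\kappa,\ |\nabla_xP(s,x)|+\kappa\}\ge|\nabla_x\Phi| .$$

So $\Phi(\cdot,x,y)$ has a unique root $U(x,y)$. The implicit function theorem shows that $U$ is $C^\infty$ with $|\nabla_xU|\le1$. Since $\Phi(-s,y,x)=-\Phi(s,x,y)$, we have $U(x,y)=-U(y,x)$.

For $s\ge r/2$ we have $\nabla_x^2\Phi\succeq2\delta I$, and for $s\le r/2$ we have $\nabla_x^2\Phi\succeq(\kappa/2)I$. Thus $\Phi$ is strictly convex in $x$ for every $s$. The sign of $U(x,y)-s$ is opposite to that of $\Phi(s,x,y)$, so $U$ is strictly quasiconcave in $x$. Antisymmetry gives the corresponding properties in $y$.

*Step 4: the best responses.* Fix $y\in B$ with $|y-u|>\rho$. By the choice of $\Lambda$, there is $s^*\in(r/2,r)$ with $c(s^*)=H(-s^*,y)$. For this value,

$$\Phi(s^*,x,y)=\big[P(s^*,x)-c(s^*)\big]+\delta|x-f(y)|^2 .$$

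The bracket is nonnegative. It vanishes at $x=f(y)$, because (2.2) gives

$$H(s^*,f(y))\le H(r,f(y))\le H(-r,y)-\gamma\le c(s^*)-\gamma .$$

Therefore $U(f(y),y)=s^*>\rho/8$, while $U(x,y)<s^*$ for $x\ne f(y)$. The statements about $BR_2$ and $D$ follow by antisymmetry. $\square$

## 3. BEST RESPONSES CANNOT FIND A SADDLE QUICKLY

In this section $n\ge8$ is a multiple of 4 and $d\ge10^8n^4$. We set

$$N=2^n,\qquad\rho=\frac1{48n},\qquad\tau=\frac1{16n^{3/2}},\qquad\nu=\frac\tau{100}.$$

A *dyadic interval* is a set of integers of the form $[a2^s,(a+1)2^s)\subset[0,N)$, with integers $a,s\ge0$. There are fewer than $2N$ of them.

Let $g_0,\dots,g_{N-1}$ be independent centered Gaussian vectors in $\mathbb R^d$, each with covariance $d^{-1}$ times the identity. For a dyadic interval $I$ put

$$g_I=|I|^{-1/2}\sum_{i\in I}g_i,\qquad S_I(y)=\langle g_I,y\rangle .$$

The chain and its convex hulls are

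$$u_j=\frac1{2\sqrt n}\sum_{i=0}^j\frac{g_i}{\sqrt{j-i+1}},\qquad C_k=\operatorname{conv}\{u_k,\dots,u_{N-1}\}.$$

The coefficients imitate the classical factorization of the triangular matrix of ones with logarithmic norm; see [6]. Revealing random directions in order is a standard device in lower bounds for convex optimization [18, 8].

**Lemma 3.1.** *There is an event $\mathcal G$ of probability at least $1/2$ on which $C_0\subset B$ and the following holds. Whenever $\operatorname{dist}(y,C_k)\le\rho$, some dyadic interval $I\subset[k,N)$ has $S_I(y)\ge\tau$.*

*Proof.* For $0\le s\le n-1$, let $I(k,s)$ be the leftmost dyadic interval of length $2^s$ in $[k,N)$, if there is one. Put $w_k=\sum_sg_{I(k,s)}$, a sum of at most $n$ terms. Then

$$\mathbb E|w_k|^2\le\sum_{s,s'}2^{-|s-s'|/2}\le6n,\qquad\mathbb E|u_j|^2\le\frac{1+\ln N}{4n}\le\frac14 .$$

Given $j\ge k$, choose $s$ with $2^{s+1}\le j-k+2<2^{s+2}$. Then $I(k,s)$ exists and lies in $[k,j]$, so

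$$\mathbb E\langle g_{I(k,s)},u_j\rangle\ge\frac{2^{s/2}}{2\sqrt n\,\sqrt{j-k+1}}\ge\frac1{4\sqrt n}.$$

The other terms of $w_k$ contribute nonnegative expectations. Thus $\mathbb E\langle w_k,u_j\rangle\ge1/(4\sqrt n)$.

We use the chi-square bound $\mathbb P(|\chi_d^2/d-1|\ge\vartheta)\le2e^{-d\vartheta^2/8}$ for $0<\vartheta<1$ [22, Example 2.11]. By polarization, any two fixed linear combinations $a,b$ of the $g_i$ satisfy

$$|\langle a,b\rangle-\mathbb E\langle a,b\rangle|\le\vartheta\,(\mathbb E|a|^2\,\mathbb E|b|^2)^{1/2}$$

outside an event of probability at most $4e^{-d\vartheta^2/8}$. Take $\vartheta=1/(10n)$. With probability at least $1-8N^2e^{-d/(800n^2)}\ge1/2$, we have for all $k\le j$

$$|u_j|\le1,\qquad|w_k|\le3\sqrt n,\qquad\langle w_k,u_j\rangle\ge\frac1{8\sqrt n}.$$

Call this event $\mathcal G$. On it, $\operatorname{dist}(y,C_k)\le\rho$ implies $\langle w_k,y\rangle\ge1/(8\sqrt n)-3\sqrt n\rho=n\tau$. One of the terms of $\langle w_k,y\rangle$ is therefore at least $\tau$. $\square$

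We now define the response map. Let $\varphi:\mathbb R\to[0,1]$ be smooth, with $\varphi=0$ on $(-\infty,-\nu]$ and $\varphi=1$ on $[0,\infty)$. If $|I|\ge16$, let $I'$ be the left half of $I$, let $I''$ be the dyadic interval of length $|I|/16$ immediately after $I'$, and set

$$\omega_I=\varphi(S_I-\tau)\,\varphi(S_I-S_{I'})\,\varphi(S_I-S_{I''}).$$

If $|I|<16$, set $\omega_I=\varphi(S_I-\tau)$. Define

$$p_k=1-\prod_{I:\ \max I\ge k}(1-\omega_I),\qquad f(y)=u_0+\sum_{k=0}^{N-2}p_k(y)\,(u_{k+1}-u_k).\tag{3.1}$$

**Lemma 3.2.** *On $\mathcal G$, the map $f$ and the sets $C_k$ satisfy the hypotheses of Lemma 2.2, with $u=u_{N-1}$.*

*Proof.* The map is smooth, and $1\ge p_0\ge p_1\ge\dots\ge0$. Hence

$$f=(1-p_0)u_0+\sum_{j=1}^{N-2}(p_{j-1}-p_j)u_j+p_{N-2}u_{N-1}$$

takes values in $C_0$. Suppose $\operatorname{dist}(y,C_k)\le\rho$ with $k\le N-2$. Among the dyadic intervals in $[k,N)$, choose $I$ maximizing $S_I(y)$. Lemma 3.1 and maximality give $\omega_I(y)=1$. So $p_0(y)=\dots=p_k(y)=1$, and $f(y)\in C_{k+1}$. $\square$

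For $0\le t<N$, let $f_t$ be given by (3.1) with $\omega_I$ replaced by zero unless $I\subset[0,t)$. In this formula $p_k=0$ for $k\ge t$. Consequently *$f_t$ depends only on $g_0,\dots,g_t$.*

**Definition 3.3.** A point $y$ is *$t$-quiet* if $S_I(y)\le\nu$ for every dyadic $I\subset[t,N)$. A *checkpoint* is an integer $\sum_{l=1}^{n/4-1}a_l16^l$ with all $a_l\in\{0,1\}$. We list the checkpoints as $0=t_1<\dots<t_K<N$, where $K=2^{n/4-1}$.

The next lemma explains the two extra factors in $\omega_I$. At a quiet point, they switch off every interval that crosses the checkpoint.

**Lemma 3.4.** *If $t$ is a checkpoint and $y$ is $t$-quiet, then $f(y)=f_t(y)$.*

*Proof.* Suppose $\omega_I(y)>0$ for some $I\not\subset[0,t)$. Then $S_I(y)>\tau-\nu=99\nu$, so quietness excludes $I\subset[t,N)$. Thus $I$ contains both $t-1$ and $t$. As $t$ is a multiple of 16, this forces $|I|\ge32$.

The offset $t-\min I$ is the remainder of $t$ modulo $|I|$. If it is at least $|I|/2$, the binary digit of $t$ of weight $|I|/2$ is one. The next three digits are then zero, since $t$ is a checkpoint. In every case,

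$$t-\min I<\tfrac9{16}|I| .$$

It follows that $I\setminus(I'\cup I'')\subset[t,N)$. This set is the union of three dyadic intervals, of lengths $|I|/16$, $|I|/8$, and $|I|/4$. Quietness gives

$$S_I(y)\le\tfrac1{\sqrt2}S_{I'}(y)+\tfrac14S_{I''}(y)+\big(\tfrac14+\tfrac1{\sqrt8}+\tfrac12\big)\nu .$$

Since $\omega_I(y)>0$, both $S_{I'}(y)$ and $S_{I''}(y)$ are less than $S_I(y)+\nu$. Using $1/\sqrt2+1/4<0.96$, we obtain

$$S_I(y)\le0.96\,(S_I(y)+\nu)+2\nu .$$

Hence $S_I(y)\le74\nu$, a contradiction. $\square$

We can now follow an arbitrary best response method. We allow it $K-1$ rounds, with up to $2^n$ queries in each round, chosen on the basis of the earlier rounds. Its two output strategies will be called the points of round $K$. Extend its rules to answers outside $B$ by projecting those answers onto $B$.

Consider an auxiliary run, with a seed independent of the $g_i$, in which every query of round $q$ is answered by $f_{t_q}$. The points of round $q$ depend only on the seed and on the $g_i$ with $i<t_q$. Let $y$ be one of these points, and let $I\subset[t_q,N)$. Conditionally on $y$, the variable $S_I(y)$ is centered Gaussian with variance at most $1/d$. Therefore

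$$\mathbb P(S_I(y)>\nu)\le e^{-d\nu^2/2}\le e^{-19n}.$$

There are at most $N^2$ points and $2N$ intervals. So, outside an event of probability at most $2N^3e^{-19n}\le2^{-n-1}$,

$$\text{every point of round }q\text{ is }t_q\text{-quiet, for }q=1,\dots,K.\tag{3.2}$$

Since $\mathbb P(\mathcal G)\ge1/2$, Fubini's theorem gives a value of $(g_0,\dots,g_{N-1})$ in $\mathcal G$ for which (3.2) fails with probability at most $2^{-n}$ over the seed. Fix this value, and let $U$ be the payoff supplied by Lemmas 3.2 and 2.2.

Take a seed for which (3.2) holds, and a point $y$ of round $q$. Because $\nu<\tau$, Lemma 3.1 gives

$$|y-u_{N-1}|\ge\operatorname{dist}(y,C_{t_q})>\rho .$$

By Lemmas 2.2 and 3.4, the unique best response of either player to $y$ is $f(y)=f_{t_q}(y)$. Induction on $q$ shows that the auxiliary run is the true run of the method on $U$. Both output strategies lie at distance more than $\rho$ from $u_{N-1}$, so their gap exceeds $\rho/4$. This proves the main theorem.

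**Theorem 3.5.** *Let $n\ge8$ be a multiple of 4, and let $d\ge10^8n^4$. Consider any randomized best response method that uses fewer than $2^{n/4-1}$ rounds of at most $2^n$ queries each. There is an antisymmetric $C^\infty$ payoff $U\in\mathcal Q_d$, strictly quasiconcave in $x$ and strictly quasiconvex in $y$, on which the output of the method satisfies*

$$V(\hat x,\hat y)>\frac1{192\,n}$$

*with probability at least $1-2^{-n}$. In particular, there is an absolute constant $c>0$ such that*

$$Q(d,\varepsilon)\ge\exp\big(c\min\{1/\varepsilon,d^{1/4}\}\big)$$

*whenever the minimum exceeds an absolute constant.*

For the last assertion, take $n$ to be the largest multiple of 4 not exceeding $\min\{1/(192\varepsilon),\,d^{1/4}/100\}$.

*Remark 3.6.* The theorem gives no uniform bound on the higher derivatives of $U$, and it does not cover methods that evaluate $U$ or its gradient. It does remain true if each best response comes with its payoff, reported with an adversarial error of any prescribed positive size. Indeed, in Lemma 2.2 we have $|s^*-3r/4|\le\Lambda^{-1}\max_{[-r,r]\times B}|H|$, and $\Lambda$ can be arbitrarily large. The oracle may then report the known constant $\pm3r/4$ at every point of a run satisfying (3.2).

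## 4. A BOUND INDEPENDENT OF THE DIMENSION

We next show that, at fixed accuracy, no lower bound can grow without limit in $d$. The method responds to forecasts of its own next point, an idea from calibrated learning [11, 16]. Calibration in high dimension is studied in [20, 10]. Quasiconcavity requires control of the tails of the forecast errors, in addition to their means, so we prove the estimate we need directly. The weight update below is a form of predictive recursion [19]. Indexing forecasts by small sets of times follows [5].

Let $Z=B\times B\subset\mathbb R^{2d}$, whose squared diameter is 8. For small $\varepsilon>0$ put

$$\sigma=30\varepsilon^{-2}\ln(1/\varepsilon),\qquad T=\lceil e^{9\sigma}\rceil,\qquad m=\lceil1024\,\varepsilon^{-4}\rceil,\qquad M=(T+1)^m .$$

Let $\Gamma(z,p)=e^{-\sigma|z-p|^2}$, so that $e^{-8\sigma}\le\Gamma\le1$ on $Z\times Z$.

Consider any sequence $z_1,\dots,z_T\in Z$. For $J\subset\{1,\dots,T\}$, let $p_J$ be the mean of the $z_j$ with $j\in J$, and let $p_\emptyset=0$. We use the sets with $|J|\le m$, of which there are at most $M$. Such a set is *available* at time $t$ if $J\subset[1,t)$.

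Each available set has a weight $\pi_t(J)$. The empty set starts with weight $T$, and every other set receives weight $1/M$ when it first becomes available. At time $t$, for available $J$, define

$$a_t(J)=\frac{\Gamma(z_t,p_J)}{\sum_{J'}\pi_t(J')\Gamma(z_t,p_{J'})},\qquad\lambda_t(J)=\pi_t(J)a_t(J),\qquad\pi_{t+1}(J)=\pi_t(J)+\lambda_t(J).$$

The sum runs over the available sets, so $\lambda_t$ is a probability distribution on them. The weights $\pi_t$ depend only on $z_1,\dots,z_{t-1}$.

**Lemma 4.1.** *If $\varepsilon$ is below an absolute constant, then for every sequence $(z_t)$ and every family of unit vectors $(w_J)$,*

$$\sum_{t=1}^T\lambda_t\{J:\langle w_J,z_t-p_J\rangle>\varepsilon\}\le\varepsilon^2T .$$

*Proof.* The total weight never exceeds $3T$. The weight of the empty set gives $a_t(J)\le e^{8\sigma}/T\le e^{-\sigma}$. Each update multiplies $\pi_t(J)$ by $1+a_t(J)\ge e^{a_t(J)/2}$. Summing over the times at which $J$ is available, we get

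$$\sum_ta_t(J)\le R:=2\ln(3TM).\tag{4.1}$$

Fix $J$. Let $\mathcal B_J$ be the set of times at which $J$ is available and $\langle w_J,z_t-p_J\rangle>\varepsilon$. With $q=p_J+\varepsilon w_J$,

$$|z_t-q|^2<|z_t-p_J|^2-\varepsilon^2,\qquad t\in\mathcal B_J .$$

Scan $\mathcal B_J$ in increasing order, keeping a set $E$ that is initially empty. Add $t$ to $E$ whenever

$$|z_t-p_E|^2>|z_t-p_J|^2-\varepsilon^2/2 .$$

We claim that fewer than $m$ times are added. Let $\zeta_1,\dots,\zeta_j$ be the points at the added times, with $j\ge1$, and let $\mu_0=0,\mu_1,\dots,\mu_j$ be their running means. The recursion for the sample variance gives

$$\sum_{i=1}^j\Big(1-\frac1i\Big)|\zeta_i-\mu_{i-1}|^2=\sum_{i=1}^j|\zeta_i-\mu_j|^2\le\sum_{i=1}^j|\zeta_i-q|^2<\sum_{i=1}^j|\zeta_i-\mu_{i-1}|^2-\frac{j\varepsilon^2}2 .$$

Thus $j\varepsilon^2/2<8\sum_{i\le j}1/i\le16\sqrt j$, which proves the claim.

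At a time $t\in\mathcal B_J$ that is not added, the current $E$ is available and

$$a_t(J)\le e^{-\sigma\varepsilon^2/2}a_t(E)=\varepsilon^{15}a_t(E).$$

The set $E$ takes at most $m$ values. Applying (4.1) to each of them yields

$$\sum_{t\in\mathcal B_J}a_t(J)\le m\,(e^{-\sigma}+R\varepsilon^{15}).$$

Now multiply by the final weight of $J$ and sum over $J$. The sum in the lemma is at most $3Tm(e^{-\sigma}+R\varepsilon^{15})$. Since $R=O(m\sigma)$, this is $O(T\varepsilon^5\ln(1/\varepsilon))$. $\square$

Write $b(x,y)=(b_1(y),b_2(x))$. We choose each $z_t$ close to the average response to its own forecasts.

**Lemma 4.2.** *Using $e^{O(\sigma)}$ queries, a best response method can construct $z_1,\dots,z_T$ such that, with probability at least $2/3$,*

$$\Big|z_t-\sum_J\lambda_t(J)\,b(p_J)\Big|\le\varepsilon,\qquad t=1,\dots,T.\tag{4.2}$$

*Proof.* Let $L=\lceil81Te^{16\sigma}\varepsilon^{-2}\rceil$. At time $t$, let $q$ be a random point $p_J$, with $J$ drawn in proportion to $\pi_t(J)$. Take independent copies $q_1,\dots,q_L$ and query $b$ at each. By Brouwer's theorem, the map

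$$z\mapsto\frac{\sum_i\Gamma(z,q_i)b(q_i)}{\sum_i\Gamma(z,q_i)}$$

has a fixed point in $Z$. Let $z_t$ be the lexicographically least one. In all, $2LT=e^{O(\sigma)}$ queries are used.

Since $z_t$ depends on the sample, we need an error bound uniform in $z$. Let $\phi(z)$ be the function $e^{-2\sigma|\cdot-z|^2}$, normalized in $L^2(\mathbb R^{2d})$. Then $\Gamma(z,p)=\langle\phi(z),\phi(p)\rangle$. The tensor $\phi(q)\otimes(1,b(q))$ has squared norm at most 3. If $\Delta$ is the difference between its sample mean and its expectation, then, conditionally on the past, $\mathbb E|\Delta|^2\le3/L$.

Contract with the unit vector $\phi(z)$. For every $z$, the sample means of $\Gamma(z,q)$ and $\Gamma(z,q)b(q)$ are within $|\Delta|$ of their expectations. At $z=z_t$, the sample mean of $\Gamma(z,q)(b(q)-z)$ vanishes. Since $|z_t|\le\sqrt2$ and $\Gamma\ge e^{-8\sigma}$, the left side of (4.2) is at most $3e^{8\sigma}|\Delta|$. By Markov's inequality, this exceeds $\varepsilon$ with probability at most $27e^{16\sigma}/(L\varepsilon^2)\le1/(3T)$. $\square$

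Write $z_t=(\xi_t,\eta_t)$, and let the output be the mean $(\bar\xi,\bar\eta)$ of these points. We estimate its gap, assuming (4.2). Put $p_J=(x_J,y_J)$ and $b(p_J)=(\alpha_J,\beta_J)$.

The set $\{y:U(\alpha_J,y)\le A(y_J)-2\varepsilon\}$ is closed and convex. If nonempty, it is at distance at least $2\varepsilon$ from $y_J$. Separation gives a unit vector $w_J^1\in\mathbb R^{2d}$ such that

$$\langle w_J^1,z_t-p_J\rangle\le\varepsilon\ \Longrightarrow\ U(\alpha_J,\eta_t)\ge A(y_J)-2\varepsilon .$$

In the same way, there is a unit vector $w_J^2$ such that

$$\langle w_J^2,z_t-p_J\rangle\le\varepsilon\ \Longrightarrow\ U(\xi_t,\beta_J)\le D(x_J)+2\varepsilon\le v+2\varepsilon .$$

Fix a unit vector $\ell\in\mathbb R^d$, and put $w_J^3=(0,\ell)$. Call an available $J$ *good* at time $t$ if $\langle w_J^i,z_t-p_J\rangle\le\varepsilon$ for $i=1,2,3$. By Lemma 4.1, the good sets have $\lambda_t$-mass at least $1-\varepsilon$ at all but $3\varepsilon T$ times.

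At such a time, let $(\tilde\alpha,\tilde\beta)$ be the $\lambda_t$-mean of $(\alpha_J,\beta_J)$, conditional on $J$ being good. By (4.2), $|\tilde\alpha-\xi_t|\le3\varepsilon$ and $|\tilde\beta-\eta_t|\le3\varepsilon$. Quasiconcavity, the Lipschitz bound, and quasiconvexity give, in that order,

$$\min_{J\text{ good}}A(y_J)-2\varepsilon\le U(\tilde\alpha,\eta_t)\le U(\xi_t,\tilde\beta)+6\varepsilon\le v+8\varepsilon .$$

So for some good $J$, the point $y_J$ lies in the compact convex set $Y_\varepsilon=\{A\le v+10\varepsilon\}$. The condition on $w_J^3$ then gives $\langle\ell,\eta_t\rangle\le\max_{Y_\varepsilon}\langle\ell,\cdot\rangle+\varepsilon$. At the remaining times the same inequality holds with 2 in place of the added $\varepsilon$. Averaging,

$$\langle\ell,\bar\eta\rangle\le\max_{Y_\varepsilon}\langle\ell,\cdot\rangle+7\varepsilon .$$

As $\ell$ was arbitrary, $\operatorname{dist}(\bar\eta,Y_\varepsilon)\le7\varepsilon$, and so $A(\bar\eta)\le v+17\varepsilon$. Exchanging the players gives $D(\bar\xi)\ge v-17\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/34$, we arrive at the upper bound.

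**Theorem 4.3.** *There is an absolute constant $C$ such that, for every $d$ and every $0<\varepsilon\le1/2$,*

$$Q(d,\varepsilon)\le\exp\big(C\varepsilon^{-2}\log(1/\varepsilon)\big).$$

*Remark 4.4.* For small $\varepsilon$, Theorems 3.5 and 4.3 place $\log\sup_dQ(d,\varepsilon)$ between $c/\varepsilon$ and $C\varepsilon^{-2}\log(1/\varepsilon)$. We have not determined the exact power of $1/\varepsilon$, nor whether $d^{1/4}$ can be improved in Theorem 3.5.

## 5. THE ENVELOPES GIVE A POLYNOMIAL BOUND

We return to the responses of [3]. For $U\in\mathcal Q_d$, let $U^-(x,\cdot)$ be the greatest convex minorant of $U(x,\cdot)$ on $B$, and let $U^+(\cdot,y)$ be the least concave majorant of $U(\cdot,y)$. For a parameter $k>0$, set

$$U_k^-(x,y)=\inf_{z\in B}\Big\{U^-(x,z)+\frac k2|z-y|^2\Big\},\qquad U_k^+(x,y)=\sup_{z\in B}\Big\{U^+(z,y)-\frac k2|z-x|^2\Big\}.$$

The *modified best responses* are $\arg\max_xU_k^-(x,y)$ and $\arg\min_yU_k^+(x,y)$.

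We discretize the Lyapunov inequality of [15, 3] by randomized smoothing [9], as is done for conditional gradient methods in [17]. The same calculation covers ordinary best responses in concave-convex games, which we include only for comparison.

Let $W^-\le W^+$ be continuous on $B\times B$. Suppose that $W^-$ is convex and $G$-Lipschitz in $y$, that $W^+$ is concave and $G$-Lipschitz in $x$, and that

$$A^-(y):=\max_\xi W^-(\xi,y)\ \ge\ \min_\eta W^+(x,\eta)=:D^+(x)\qquad\text{for all }x,y.\tag{5.1}$$

Fix $0<\delta<1$, and put $\gamma=\delta^2/\sqrt d$ and $T=\lceil\sqrt d/\delta^3\rceil$. Start from $x_0=y_0=0$. At step $t$, draw $x_t'$ and $y_t'$ independently and uniformly from the balls of radius $\delta$ about $x_t$ and $y_t$. From fixed Borel selections obtain

$$\alpha_t\in\arg\max W^-(\cdot,y_t'),\qquad\beta_t\in\arg\min W^+(x_t',\cdot),$$

and set

$$x_{t+1}=x_t+\gamma\big((1-\delta)\alpha_t-x_t\big),\qquad y_{t+1}=y_t+\gamma\big((1-\delta)\beta_t-y_t\big).$$

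The iterates stay in the interior of $(1-\delta)B$, so all queries lie in $B$.

**Lemma 5.1.** *With $h_t=(W^+-W^-)(\alpha_t,\beta_t)$,*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\big[A^-(y_t)-D^+(x_t)+h_t\big]\le12G\delta .$$

*Proof.* Let $\bar A$ and $\bar D$ be the averages of $A^-$ and $D^+$ over balls of radius $\delta$, and put $v_t=\bar A(y_t)-\bar D(x_t)$. Jensen's inequality gives $v_t\ge A^-(y_t)-D^+(x_t)\ge0$. Also $v_0\le4G$, because for any $x,y,\alpha,\beta\in B$,

$$W^-(\alpha,y)-W^+(x,\beta)\le(W^--W^+)(\alpha,\beta)+4G\le4G .$$

By the divergence theorem, $\nabla\bar A(y)=(d/\delta)\,\mathbb E[A^-(y+\delta\theta)\theta]$, with $\theta$ uniform on the unit sphere. Since $\mathbb E|\langle e,\theta\rangle|\le d^{-1/2}$ for every unit vector $e$, this gradient is $(G\sqrt d/\delta)$-Lipschitz. The same holds for $\nabla\bar D$.

Almost surely, the convex function $A^-$ is differentiable at $y_t'$. Every subgradient of $W^-(\alpha_t,\cdot)$ there is a subgradient of $A^-$, and so equals $\nabla A^-(y_t')$. Hence

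$$\langle\nabla A^-(y_t'),\beta_t-y_t'\rangle\le W^-(\alpha_t,\beta_t)-A^-(y_t').$$

The vectors $\beta_t-y_t'$ and $(1-\delta)\beta_t-y_t$ differ by at most $2\delta$. Given the past, $\beta_t$ is independent of $y_t'$, and $\nabla A^-(y_t')$ has mean $\nabla\bar A(y_t)$. It follows that

$$\mathbb E\langle\nabla\bar A(y_t),(1-\delta)\beta_t-y_t\rangle\le\mathbb E\big[W^-(\alpha_t,\beta_t)-\bar A(y_t)\big]+2G\delta .$$

Add the corresponding inequality for $-\bar D$ and use the Lipschitz bound on the gradients. This gives

$$\mathbb Ev_{t+1}\le\mathbb Ev_t-\gamma\,\mathbb E[v_t+h_t]+4\gamma G\delta+4\gamma^2G\sqrt d/\delta .$$

The last two terms add up to $8\gamma G\delta$. Summing over $t$ and using $\gamma T\ge1/\delta$ proves the lemma. $\square$

The next lemma is a quantitative form of the contact property in [3, Lemma 2.4(8), (9)]. Put $\bar k=\max\{k,1\}$.

**Lemma 5.2.** *The pair $W^\pm=U_k^\pm$ satisfies the assumptions above with $G=2\bar k$, and*

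$$U_k^+(x,y)-U_k^-(x,y)\ge\frac{V(x,y)^2}{16\bar k}.$$

*Proof.* The function $U_k^-(x,\cdot)$ is convex, and on $B$ it is an infimum of $2k$-Lipschitz functions. The operations defining it preserve order and commute with adding constants, so $U_k^-$ is also 1-Lipschitz in $x$. If $D(x^*)=v$, the constant $v$ is a convex minorant of $U(x^*,\cdot)$. Hence $A^-\ge v$. The symmetric statements hold for $U_k^+$, and (5.1) follows.

Let $a=U(x,y)-D(x)\in[0,2]$, take $y^\circ\in BR_2(x)$, and put $\lambda=a/(4\bar k)$. Testing the infimum at $z=(1-\lambda)y+\lambda y^\circ$ gives

$$U_k^-(x,y)\le U(x,y)-\lambda a+2\bar k\lambda^2=U(x,y)-\frac{a^2}{8\bar k}.$$

Likewise $U_k^+(x,y)\ge U(x,y)+(a')^2/(8\bar k)$, where $a'=A(y)-U(x,y)$. Since $a+a'=V(x,y)$, the inequality follows. $\square$

Choose $t$ uniformly from $\{0,\dots,T-1\}$. With $W^\pm=U_k^\pm$, the two lemmas give $\mathbb E\,V(\alpha_t,\beta_t)^2\le384\bar k^2\delta$, and we take $\delta=\varepsilon^2/(1152\bar k^2)$. If $U$ is concave-convex, we may instead use $W^\pm=U$ and $G=1$. Then $\mathbb E\,V(x_t,y_t)\le12\delta$, and we take $\delta=\varepsilon/36$. Markov's inequality yields the following.

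**Theorem 5.3.** *Let $0<\varepsilon\le1$ and $k>0$. There is a randomized method which, for every $U\in\mathcal Q_d$ and any Borel selections of the modified best responses, finds an $\varepsilon$-saddle point of $U$ with probability at least $2/3$ using*

$$O\big(\sqrt d\,(\bar k/\varepsilon)^6\big)$$

*modified best responses and no other information. If $U\in\mathcal Q_d$ is concave-convex, $O(\sqrt d\,\varepsilon^{-3})$ ordinary best responses suffice.*

*Remark 5.4.* Theorem 5.3 counts responses and says nothing about the cost of computing them. It does not require the modified response sets to be convex. For a concrete comparison, take $k=1$ and $d=\lceil\varepsilon^{-4}\rceil$, with $\varepsilon$ small. Every game in $\mathcal Q_d$ can then be solved to accuracy $\varepsilon$ with $O(\varepsilon^{-8})$ modified best responses. By Theorem 3.5, any method using only ordinary best responses needs $e^{c/\varepsilon}$ of them on some smooth game in the same class.
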